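# How Much Randomization Does Cumulative Prospect Theory Need? Sparse Policy Mixtures for One Person and for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

When returns are judged by cumulative prospect theory (CPT), an optimal policy may have to randomize. We ask how many deterministic policies it must mix to come within $\epsilon$ of the optimum when it serves $M$ people. For concave, convex and inverse-S weight functions, we bound the worst-case loss from above and below by a single modulus of the weights. For Tversky–Kahneman weights with exponent $\eta$, the number of policies that is necessary and sufficient is $\Theta(\min\{M^{1-\eta/2}\epsilon^{-1/2},\epsilon^{-1/\eta}\})$, with no dependence on the number of states, the number of actions or the horizon. We also obtain sharp rates for Prelec's weights, for smooth weights and for the Hölder class. The upper bounds come from a rounding algorithm that compresses any given randomized policy.

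## 1 Introduction

A system that serves people is judged by how they perceive its outcomes, and people give rare outcomes more than their share of attention. Cumulative prospect theory (Tversky and Kahneman 1992) models this by passing tail probabilities through nonlinear weight functions. Prashanth et al. (2016) made the CPT-value an objective for reinforcement learning (RL). They identified two difficulties: the whole return distribution has to be estimated, and the optimal policy may be randomized. They quantified the first through sample complexity bounds. This paper quantifies the second.

We take their traffic application as a running example. A controller serves the users of $M$ paths and maximizes a weighted average of their CPT-values. Suppose it stores $k$ deterministic signal plans and draws one at the start of each episode. Under expected utility, one plan is enough. Under CPT, a lottery can be better than every plan in it. *How large must $k$ be?*

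**Our contributions:** We introduce a modulus $\Omega(k,\ell)$ that measures how strongly a weight function bends downward in $\ell$ separate places. For all weights, some mixture of $k$ policies loses at most a constant times $\Omega(k,\ell)$, with $\ell$ of order $\lceil k/M\rceil$. When $k\ge 8M$, this holds for every person individually. For concave and inverse-S weights, we prove a lower bound of the same form.

Evaluating the modulus gives the following orders for small $\epsilon$. Each is tight up to constants, jointly in $M$ and $\epsilon$.

| Weights | Policies needed for loss $\epsilon$ |
|---|---|
| Tversky–Kahneman, exponent $\eta$ | $\min\{M^{1-\eta/2}\epsilon^{-1/2},\ \epsilon^{-1/\eta}\}$ |
| Smooth, with a strictly concave part for gains | $\min\{M^{1/2}\epsilon^{-1/2},\ \epsilon^{-1}\}$ |
| Worst case over Hölder weights of order $\alpha$ | $\min\{M\epsilon^{-1},\ M^{1/2}\epsilon^{-1/\alpha},\ \epsilon^{-2/\alpha}\}$ |
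| Worst case over continuous weights | $M\epsilon^{-1}$ |

For Prelec's weights, one person needs order $\epsilon^{-1/2}$ policies, while a large population needs more than any power of $1/\epsilon$.

That randomization can help is well known. Wakker (1994) relates preferences for mixtures to the curvature of the weight function. Lin (2013) and Lepel and Barakat (2026) give examples in Markov decision processes (MDPs), and Tatlı et al. (2025) learn optimal mixtures of bandit arms. Brihaye et al. (2025) prove that memoryless randomized strategies are necessary and sufficient for CPT with reachability payoffs.

The closest quantitative results are Carathéodory-type theorems. A mixture of $d+1$ policies can reproduce $d$ expectations (see Main and Randour 2025). On a grid of utility levels, this gives $k=O(M/\epsilon)$. Sampling policies independently, as in Maurey's method (see Barman 2015), gives $O(1/\epsilon)$ for smooth weights and $O(\epsilon^{-2/\alpha})$ for Hölder weights. For approximation in norms, Reis and Rothvoss (2022) improve on sampling through discrepancy theory, and Mirrokni et al. (2017) prove lower bounds with random matrices. We go beyond these results in two ways: *(i)* we determine the rate for a given weight function, and for the standard weights it is polynomially smaller than the bounds just listed; *(ii)* we prove matching lower bounds for every population size. To our knowledge, the question has not been studied before for CPT.

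Section 2 defines the problem, and Section 3 states the bounds. Section 4 describes the algorithm, Section 5 returns to the traffic example, and Section 6 concludes. Appendices A–C contain the proofs.

## 2 CPT-value of a mixed policy

The CPT-value of a random variable $X$ is
$$
\mathbb C(X)=\int_0^\infty w^+\big(P(u^+(X)>z)\big)\,dz-\int_0^\infty w^-\big(P(u^-(X)>z)\big)\,dz .
$$

**Assumption (A1).** The utilities $u^\pm:\mathbb R\to[0,1]$ are continuous and onto, with $u^+=0$ on $(-\infty,0]$ and $u^-=0$ on $[0,\infty)$. The weights $w^\pm$ are continuous and non-decreasing, with $w^\pm(0)=0$ and $w^\pm(1)=1$.

Rescaling the utilities, for instance by a loss-aversion factor, affects only constants. To treat gains and losses together, put
$$
w_1=w^+,\qquad w_2(p)=1-w^-(1-p),\qquad u_1=u^+,\qquad u_2=1-u^- .
$$
Then
$$
\mathbb C(X)=-1+\sum_{s=1}^2\int_0^1 w_s\big(P(u_s(X)>z)\big)\,dz. \tag{1}
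$$

An *environment* consists of a finite set $\Pi$ of deterministic policies, a probability vector $(\mu^1,\dots,\mu^M)$, and the law of a return $X_i^\pi$ for each person $i$ and each $\pi\in\Pi$. A *mixture* is a probability vector $\lambda$ on $\Pi$. Its return $X_i^\lambda$ is obtained by drawing $\pi$ from $\lambda$ and running it. We call $\lambda$ *$k$-sparse* if it has at most $k$ nonzero entries. The objective and the worst-case price of sparsity are
$$
J(\lambda)=\sum_{i=1}^M\mu^i\,\mathbb C(X_i^\lambda),\qquad
\mathcal L(k,M)=\sup_{\text{environments}}\Big[\max_\lambda J(\lambda)-\max_{\lambda\ k\text{-sparse}}J(\lambda)\Big].
$$

**Remark 1** *(RL applications).* In a finite MDP with finite horizon, every randomized policy is a mixture, since its random choices can be made in advance. In other models, draw $n$ random seeds for the policy and mix the resulting deterministic policies uniformly. The CPT-values converge as $n\to\infty$, by the law of large numbers and bounded convergence. Our upper bounds therefore also hold there, with an arbitrarily small additional loss. Our lower bounds use one-step MDPs.

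**Remark 2** *(Coin tosses).* A policy that tosses at most $b$ coins per episode is a $2^b$-sparse mixture. Lower bounds on $k$ are thus also lower bounds on the number of tosses.

## 3 The price of sparse mixing

### 3.1 A modulus for weight functions

For a continuous function $f$ on $[0,1]$ and $h>0$, let
$$
\delta_f(p,h)=f(p)-\tfrac12\big(f(p-h)+f(p+h)\big).
$$

**Definition 1** *(Zones and modulus).* The $k$-*zone* of $(p,h)$ is
$$
Z_k(p,h)=(p-r,p+r),\qquad r=\max\{h,kh^2\}.
$$
For a closed interval $I\subseteq[0,1]$, define
$$
\Omega_f^I(k,\ell)=\sup\ \min_{1\le j\le\ell}\delta_f(p_j,h_j),
$$
where the supremum is over $\ell$ pairs whose $k$-zones are disjoint and contained in $I$. We omit $I$ when $I=[0,1]$, and we write $\Omega=\max\{\Omega_{w_1},\Omega_{w_2}\}$.

The modulus is non-negative and non-increasing in $k$ and $\ell$. The radius has a statistical meaning: with $k$ samples, an event of probability $kh^2$ is estimated with an error of order $h$. For $\ell=1$, the modulus is a one-sided version of the Ditzian–Totik (1987) modulus, which controls the bias of the plug-in estimate of $f(p)$ from $k$ samples.

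### 3.2 Main results

**Theorem 1** *(Upper bound).* Assume (A1). For every environment, mixture $\lambda$ and integer $k\ge1$, there is a $k$-sparse mixture $\lambda'$, supported within the support of $\lambda$, such that
$$
J(\lambda')\ge J(\lambda)-48\,\Omega\big(k,\lceil k/(16M)\rceil\big).
$$
If $k\ge8M$, then $\lambda'$ can be chosen so that the same inequality holds for each person's CPT-value.

*Proof.* See Appendix A.

**Theorem 2** *(Lower bound).* Assume (A1), and let $f\in\{w_1,w_2\}$ be concave on $I$. Then
$$
\mathcal L(k,M)\ge c\,\Omega_f^I\big(k,\lceil C_0k/M\rceil\big),
$$
where $C_0\ge1$ is an absolute constant and $c>0$ depends only on the length of $I$.

*Proof.* See Appendix B.

The two bounds meet for the shapes used in CPT.

**Assumption (A2).** Each of $w^+,w^-$ is concave, convex or inverse-S. Inverse-S means that, for some $p_0\in(0,1)$, the function is strictly concave on $[0,p_0]$, strictly convex on $[p_0,1]$, and $C^2$ near $p_0$.

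**Theorem 3** *(Characterization).* Assume (A1)–(A2). There is $c>0$, depending only on the weights, such that for all $k,M\ge1$,
$$
c\,\Omega\big(k,\lceil 2C_0k/M\rceil\big)\le\mathcal L(k,M)\le48\,\Omega\big(k,\lceil k/(16M)\rceil\big).
$$

*Proof.* See Appendix B.

### 3.3 Results for the standard weights

From here on, $m=\min\{k,M\}$. The symbol $\asymp$ denotes equality up to factors that do not depend on $k$ or $M$.

**Proposition 1.** Assume (A1).

(a) Let $w^\pm$ have the Tversky–Kahneman form $p^\eta/(p^\eta+(1-p)^\eta)^{1/\eta}$, with exponents $\eta^\pm\in(0,1)$. With $\eta=\min\{\eta^+,\eta^-\}$,
$$\mathcal L(k,M)\asymp m^{2-\eta}/k^2 .$$

(b) Let $w^\pm(p)=\exp(-(-\ln p)^\eta)$ with $\eta\in(0,1)$ (Prelec 1998). Then
$$
\mathcal L(k,M)\asymp e^{-(\ln m)^\eta}\min\Big\{\frac mk,\ \frac{m^2}{k^2}\big(\ln(em)\big)^{1-\eta}\Big\}.
$$

(c) Let $w^\pm\in C^2[0,1]$, with $w_1''$ or $w_2''$ negative somewhere. Then $\mathcal L(k,M)\asymp m/k^2$.

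*Proof.* See Appendix C.1.

### 3.4 Results for Hölder continuous weights

**Proposition 2.** Fix $\alpha\in(0,1]$ and $H\ge2$. Over all weights satisfying (A1) that are Hölder continuous of order $\alpha$ with constant $H$,
$$
\sup_{w^\pm}\mathcal L(k,M)\asymp\min\big\{m/k,\ (\sqrt m/k)^\alpha\big\}.
$$
Over all weights satisfying (A1), the supremum is of order $m/k$.

*Proof.* See Appendix C.2.

For a large population, the number of policies needed is therefore $\epsilon^{-2/\alpha}$. This is also the sample complexity bound that Prashanth et al. (2016) obtain for estimating a CPT-value.

## 4 Rounding algorithm for CPT policies (CPT-ROUND)

**Objective:** We are given a mixture $\lambda$ and want a $k$-sparse mixture of nearly the same value. Discard the policies with $\lambda_\pi=0$, and suppose that the utilities of the returns take finitely many values. Fix $\ell=\lceil k/(16M)\rceil$ and $\epsilon>\Omega(k,\ell)$.

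### 4.1 Quadratic lower bound

The weights may have unbounded derivatives, or none. Even so, once a few tail probabilities are held fixed, each CPT-value lies above a quadratic of controlled size.

**Lemma 1.** For each person $i$, there are a set $V_i\subset\mathbb R^\Pi$ of at most $2(\ell-1)$ vectors, a vector $g_i$, and a positive semidefinite matrix $A_i$ with
$$\sum_\pi\lambda_\pi(A_i)_{\pi\pi}\le8\epsilon k,$$
such that every mixture $\lambda'=\lambda+x$ with $x\perp V_i$ satisfies
$$
\mathbb C(X_i^{\lambda'})\ge\mathbb C(X_i^\lambda)-4\epsilon+\langle g_i,x\rangle-x^\top A_ix. \tag{2}
$$

*Proof.* See Appendix A.1.

### 4.2 Update rule

For $k<8M$, it suffices to draw $k$ policies independently from $\lambda$. For $k\ge8M$, set $N=k/2-1$, and let $V$ be the span of $\mathbf 1$, the sets $V_i$ and the vectors $g_i$. Put $l_\pi=\lfloor N\lambda_\pi\rfloor/N$ and
$$
Q=\{y:\ y-\lambda\perp V,\ \ l_\pi\le y_\pi\le l_\pi+1/N\text{ for all }\pi\}.
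$$
Every point of $Q$ is a mixture. Call a coordinate *free* if it lies strictly between its two bounds. For a positive semidefinite matrix $A$, define
$$
\Phi_A(y)=(y-\lambda)^\top A(y-\lambda)+2\sum_\pi A_{\pi\pi}(y_\pi-l_\pi)(l_\pi+1/N-y_\pi).
$$

**Algorithm 1 (CPT-ROUND).**

1. Set $y=\lambda$ and $A=\sum_i\mu^iA_i$.
2. While at least $2\dim V$ coordinates are free:
   - Choose $x\ne0$, supported on the free coordinates, with $x\perp V$ and $x^\top(A-2\operatorname{diag}A)x\le0$.
   - Move $y$ to the endpoint of the segment $(y+\mathbb Rx)\cap Q$ at which $\Phi_A$ is smaller.
3. Return $y$.

This is a deterministic, second-moment form of the sub-isotropic rounding of Bansal (2019). The condition on the direction and the second term of the potential are adapted from that work.

### 4.3 Performance guarantee

**Proposition 3.** For $k\ge8M$, Algorithm 1 stops after at most $|\Pi|$ iterations and returns a $k$-sparse mixture $y$ with $J(y)\ge J(\lambda)-48\epsilon$.

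*Proof.* See Appendix A.2.

**Remark 3** *(Unknown model).* The algorithm can be run on empirical distributions. For Hölder weights, a uniform error $\gamma$ in each policy's tail probabilities changes every CPT-value by at most $2H\gamma^\alpha$. The guarantee then worsens by at most $4H\gamma^\alpha$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\gamma^{-2}\ln(2M|\Pi|/\rho))$ episodes per policy give this accuracy with probability $1-\rho$.

## 5 A traffic signal example

Consider $M$ equally used paths. Plan $i$ gives path $i$ a green wave, worth utility one, and leaves the other paths at their reference delays. Then $J(\lambda)=M^{-1}\sum_iw^+(\lambda_i)$.

The Tversky–Kahneman weight satisfies $w^+(p)\le p^\eta$, with asymptotic equality as $p\to0$. Hence $k$ plans achieve at most $k^{1-\eta}/M$, whereas the uniform mixture achieves about $M^{-\eta}$. Taking $M=2k$ gives a loss of order $k^{-\eta}$ for large $k$. By Proposition 1, no network is worse than this by more than a constant factor.

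Prashanth et al. (2016) use $\eta^+=0.61$ and $\eta^-=0.69$. For these values, the worst-case number of plans is of order
$$\min\{M^{0.695}\epsilon^{-1/2},\ \epsilon^{-1/0.61}\}.$$
The general bounds recalled in Section 1 give $\min\{M/\epsilon,\ \epsilon^{-2/0.61}\}$.

## 6 Conclusions and Future Work

The amount of randomization that CPT requires is set by the downward curvature of $w_1$ and $w_2$ and by the number of people served. We determined it for the usual weight functions and gave a rounding scheme that attains it.

Three matters remain open. The constants, especially in the lower bounds, are far from optimized. For an individual weight outside (A2), we do not claim that Theorem 1 is tight. Finally, our algorithm compresses a given policy, and it would be useful to optimize over sparse mixtures directly.

# Appendix

## A Proofs for the upper bound

### A.1 Quadratic lower bound

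**Lemma 2.** Let $f$ be continuous and $\epsilon>\Omega_f(k,\ell)$. There is a partition of $[0,1]$ into at most $\ell$ intervals with the following property. For each interval $[a,b]$ and each $p\in(a,b)$, there is a number $g(p)$ such that
$$
f(q)\ge f(p)-2\epsilon+g(p)(q-p)-\frac{4\epsilon k\,(q-p)^2}{d(p)}\qquad\text{for all }q\in[a,b],
$$
where $d(p)=\min\{p-a,b-p\}$.

*Proof.* Put $a_0=0$. Let $a_j$ be the smallest right endpoint of a zone in $[a_{j-1},1]$ with $\delta_f\ge\epsilon$, or $1$ if there is no such zone. The minimum is attained by compactness. Stop on reaching $1$. The selected zones are disjoint, so there are fewer than $\ell$ of them, and at most $\ell$ intervals result.

Every zone contained in one of these intervals has $\delta_f\le\epsilon$. Otherwise, decreasing $h$ slightly would contradict the choice of the right endpoint.

Fix an interval $[a,b]$ of the partition, and define
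$$
\phi(q)=2\epsilon k\big[(q-a)\ln(q-a)+(b-q)\ln(b-q)\big],\qquad G=f+\phi .
$$
Since $(1+t)\ln(1+t)+(1-t)\ln(1-t)>t^2$ for $0<t\le1$,
$$
\delta_\phi(p,h)<-\epsilon kh^2/d(p)\qquad\text{for }0<h\le d(p). \tag{3}
$$

We claim that $G$ exceeds none of its chords by more than $2\epsilon$. The argument is a maximum principle of the kind used for approximately convex functions (cf. Ng and Nikodem 1993). Let $E$ be $G$ minus its chord over $[x,y]\subseteq[a,b]$, and suppose that $E$ has a positive maximum at $p$. Put $h_0=\min\{p-x,y-p\}$ and $h_1=\sqrt{d(p)/k}$.

If $h_1\le h_0$, then $Z_k(p,h_1)\subset[a,b]$, and (3) gives $\delta_E(p,h_1)<0$. This is impossible at a maximum. Hence $h_0<h_1$, and so $Z_k(p,h_0)\subset[a,b]$. Since $E$ vanishes at one of the points $p\pm h_0$,
$$E(p)/2\le\delta_E(p,h_0)\le\epsilon .$$
This proves the claim.

The convex envelope of $G$ therefore lies between $G-2\epsilon$ and $G$. A subgradient $g_0$ of the envelope at $p$ gives $G(q)\ge G(p)-2\epsilon+g_0(q-p)$. Also, the inequality $y\ln(y/x)-y+x\le(y-x)^2/x$ gives
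$$
\phi(q)\le\phi(p)+\phi'(p)(q-p)+4\epsilon k(q-p)^2/d(p).
$$
Subtracting proves the lemma, with $g(p)=g_0-\phi'(p)$. ∎

**Proof of Lemma 1.** Fix $i$ and $s\in\{1,2\}$, and apply Lemma 2 to $w_s$. Let $\tau(z)\in[0,1]^\Pi$ have entries $P(u_s(X_i^\pi)>z)$.

These vectors, together with $\mathbf 0$ and $\mathbf 1$, form a finite chain in the coordinatewise order. Join consecutive members by segments. Since every $\lambda_\pi$ is positive, the resulting path has a parametrization $v:[0,1]\to[0,1]^\Pi$ that is non-decreasing and satisfies $\langle\lambda,v(p)\rangle=p$. Put $v(c)$ in $V_i$ for each interior partition point $c$.

Let $\lambda'=\lambda+x$ be a mixture with $x\perp V_i$. Then $\langle\lambda',v(c)\rangle=c$ at every partition point, including $0$ and $1$. Fix $z$, and put $p=\langle\lambda,\tau(z)\rangle$ and $q=\langle\lambda',\tau(z)\rangle$.

If $p$ is a partition point, then $q=p$. Otherwise $p$ is interior to an interval $[a,b]$ of the partition, and $v(a)\le\tau(z)\le v(b)$ implies $q\in[a,b]$. Let $c$ be an endpoint nearest to $p$, and let $e_z=\tau(z)-v(c)$. Then $q-p=\langle x,e_z\rangle$. The entries of $e_z$ have a common sign and absolute value at most one, so
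$$\sum_\pi\lambda_\pi(e_z)_\pi^2\le|p-c|=d(p).$$

Now integrate the inequality of Lemma 2 over these $z$. The linear term has coefficient vector $\int g(p)e_z\,dz$. The quadratic term has matrix
$$4\epsilon k\int \frac{e_ze_z^\top}{d(p)}\,dz,$$
whose diagonal has $\lambda$-average at most $4\epsilon k$. Both integrals are finite sums. Adding the contributions of $s=1,2$ in (1) gives (2). ∎

### A.2 Rounding

**Lemma 3.** Let $A$ be a positive semidefinite $n\times n$ matrix, with $n\ge2d\ge2$. Any $d$ homogeneous linear equations have a solution $x\ne0$ with $x^\top(A-2\operatorname{diag}A)x\le0$.

*Proof.* Coordinates with zero diagonal entry have zero rows and do not contribute to the form. Rescale the others so that the diagonal entries equal one. The trace is then at most $n$, so fewer than $n/2$ eigenvalues exceed $2$. The form is thus non-positive on a subspace of dimension greater than $n/2\ge d$. That subspace contains a nonzero solution. ∎

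We use three facts about the objects of Section 4.2.

- The Hessian of $\Phi_A$ is $2(A-2\operatorname{diag}A)$.
- A point of $Q$ has at most $N$ coordinates that are nonzero and not free, because each is at least $1/N$.
- If $y\in Q$ and $\Phi_A(y)\le\Phi_A(\lambda)$, then
$$
(y-\lambda)^\top A(y-\lambda)\le\Phi_A(\lambda)\le\frac2N\sum_\pi\lambda_\pi A_{\pi\pi}. \tag{4}
$$

For $k\ge8M$, we have $\ell\le k/(8M)$, $N\ge3k/8$ and $\dim V\le1+M(2\ell-1)$. Consequently,
$$
N+2(\dim V+M)\le k+1,\qquad 4\epsilon+\frac2N\,8\epsilon k<48\epsilon. \tag{5}
$$

**Proof of Proposition 3.** Lemma 3 supplies each direction. The potential is concave along that direction, so the update does not increase it. Each iteration fixes at least one more coordinate. At termination, fewer than $2\dim V$ coordinates are free, so the support has size at most $k$ by (5). Average (2) over $i$, and apply (4) and (5). ∎

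The next lemma controls all $M$ potentials at once.

**Lemma 4.** For $k\ge8M$, there is a $k$-sparse $y\in Q$ with $\Phi_{A_i}(y)\le\Phi_{A_i}(\lambda)$ for every $i$.

*Proof.* Let $e_i(y)=(\Phi_{A_i}(y)-\Phi_{A_i}(\lambda))_+$. For $t>0$, let $y_t$ minimize the $C^2$ function
$$\Psi_t(y)=t\sum_ie_i(y)^3-\|y\|_2^2$$
over $Q$. Suppose that $y_t$ has at least $2(\dim V+M)$ free coordinates. Apply Lemma 3 on those coordinates, with the matrix $A=3t\sum_ie_i(y_t)^2A_i$ and the equations $x\perp V$ and $x\perp\nabla\Phi_{A_i}(y_t)$ for all $i$.

Both $x$ and $-x$ are feasible directions. The second derivative of $\Psi_t$ along $x$ is
$$2x^\top(A-2\operatorname{diag}A)x-2\|x\|_2^2<0,$$
which contradicts minimality. Hence $y_t$ is $k$-sparse by (5).

Since $\Psi_t(y_t)\le\Psi_t(\lambda)\le0$, we have $t\sum_ie_i(y_t)^3\le1$. Any limit point of $y_t$ as $t\to\infty$ has the required properties. ∎

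### A.3 Proof of Theorem 1

Rounding the variables $u_s(X_i^\pi)$ down to multiples of $\gamma$ changes each integral in (1) by at most $\gamma$, for every mixture. The $k$-sparse mixtures form a compact set, and CPT-values are continuous in the mixture. It therefore suffices to prove a loss of at most $48\epsilon$ for finitely many utility values and any $\epsilon>\Omega(k,\ell)$.

If $k\ge8M$, take the mixture given by Lemma 4. By (2), (4) and (5), each person loses at most $48\epsilon$.

If $k<8M$, then $\ell=1$ and every $V_i$ is empty. Let $\lambda'=\lambda+x$ be the empirical distribution of $k$ independent draws from $\lambda$. Then $\mathbb Ex=0$ and
$$\mathbb E\,x^\top A_ix\le\frac1k\sum_\pi\lambda_\pi(A_i)_{\pi\pi}\le8\epsilon.$$
By (2), $\mathbb EJ(\lambda')\ge J(\lambda)-12\epsilon$, so some realization suffices. ∎

## B Proofs for the lower bound

### B.1 Distributions that sparse mixtures cannot reproduce

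The first lemma uses the small-ball method (cf. Koltchinskii and Mendelson 2015).

**Lemma 5.** There is an absolute constant $\kappa\in(0,1/16]$ with the following property. For every $\nu\ge1$, there is a matrix $B\in[0,2]^{\nu\times\nu}$ with row averages one such that, whenever $x\in\mathbb R^\nu$ has $s$ nonzero entries and $1\le s\le\kappa\nu$, at least $\kappa\nu$ rows satisfy
$$
|(Bx)_i/\nu-1|\ge1/(6\sqrt s). \tag{6}
$$

*Proof.* If $\nu<1/\kappa$, take the all-ones matrix. Otherwise, let the rows be independent copies of $\mathbf 1+(\xi-\bar\xi\mathbf 1)/2$, where $\xi$ is a vector of independent uniform signs and a bar denotes the coordinate average. For fixed $x$, put $v=x-\bar x\mathbf 1$. Then
$$
(Bx)_i/\nu-1=(\bar x-1)+\frac{\langle\xi,v\rangle}{2\nu},\qquad
\|v\|_2^2\ge\nu^2\bar x^2\Big(\frac1s-\frac1\nu\Big)\ge\frac{\nu^2\bar x^2}{2s}.
$$
Since $\mathbb E\langle\xi,v\rangle^4\le3\|v\|_2^4$, the Paley–Zygmund inequality gives $|\langle\xi,v\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. By symmetry, with probability at least $3/32$ the sign also agrees with that of $\bar x-1$. In that case, the left side of (6) is at least
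$$|\bar x-1|+\frac{|\bar x|}{4\sqrt{2s}}\ge\frac1{6\sqrt s}.$$

To make this uniform in $x$, we use the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5). If a class of events cuts out at most $\Gamma$ subsets from any $\nu$ points, then the empirical frequencies in $\nu$ independent samples are all within $t$ of their probabilities, except with probability at most $8\Gamma e^{-\nu t^2/32}$.

Each event (6) is a union of two half-spaces depending on at most $s_0=\lfloor\kappa\nu\rfloor$ coordinates of the row. Sauer's lemma gives
$$
\Gamma\le\binom{\nu}{s_0}\Big(\frac{e\nu}{s_0+1}\Big)^{2(s_0+1)}\le e^{C\kappa\ln(1/\kappa)\nu}.
$$
Take $t=1/32$ and $\kappa$ small. Since $\nu\ge1/\kappa$, the failure probability is less than one. For some $B$, therefore, every admissible $x$ satisfies (6) in at least $\nu/16$ rows. ∎

Write $\sigma(y)=1/k+\sqrt{y/k}$.

**Lemma 6.** There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $(y_0,\dots,y_\ell)$ be a positive probability vector, with $M\ell\ge C_0k$. Then there are an integer $M'\le M$, a finite set of actions, and probability vectors $(Y_{i0}(\pi),\dots,Y_{i\ell}(\pi))$ for each $i\le M'$ and each action $\pi$. Extended linearly to mixtures, they satisfy:

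(i) Under the uniform mixture, $Y_{ij}=y_j$ for all $i,j$.

(ii) Under every $2k$-sparse mixture, at least $c_0M'\ell$ pairs $(i,j)$ are *bad*. A pair is bad if $Y_{ij}\le8y_j$ and either $Y_{ij}=0$ or $|Y_{ij}-y_j|\ge c_0\sigma(y_j)$.

*Proof.* Let $M'$ be the largest power of two not exceeding $M$. Let $T$ index the $\lceil\ell/3\rceil$ smallest entries of $y$. For $j\in T$,
$$y_j\le\frac1{\ell+2-|T|}\le\frac1{2|T|}.$$
Put $n=M'|T|$ and $C_0=48/\kappa$, so that $8k/n\le\kappa$.

For $j\in T$, let $\nu_j\ge1$ be the least power of two with $\nu_j\ge2ny_j$. Since $2ny_j\le M'$, the number $\nu_j$ divides $M'$. Split the people into groups of size $\nu_j$, and give each group a block of $\nu_j$ new actions. Over all $j\in T$, this creates $n$ actions.

For a person $i$ in such a group and an action $\pi$ in its block, set
$$Y_{ij}(\pi)=ny_jB_{i\pi}/\nu_j\le1,$$
where $B$ comes from Lemma 5. Set all other $Y_{ij}(\pi)$ with $j\in T$ to zero. Distribute the remaining probability over the indices $j\notin T$ in proportion to $y_j$.

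If $x$ is the restriction of $n\lambda$ to a block, then $Y_{ij}(\lambda)=y_j(Bx)_i/\nu_j$ for the people in its group. Taking $x=\mathbf 1$ proves (i).

Now let $\lambda$ be $2k$-sparse. For a block of size $\nu$, let $s$ be the number of its actions that $\lambda$ uses. The blocks with $s>8k\nu/n$ have total size at most $n/4$. So do the blocks with $\lambda$-mass greater than $4\nu/n$. Consider any other block. Its group has $Y_{ij}\le8y_j$.

- If $s=0$, the whole group has $Y_{ij}=0$.
- If $s\ge1$, then $s\le\kappa\nu$ forces $\nu>1$. Hence $\nu<4ny_j$ and $1\le s\le32ky_j$. By Lemma 5, at least $\kappa\nu$ people in the group have
$$
|Y_{ij}-y_j|\ge\frac{y_j}{6\sqrt s}\ge\frac1{34}\sqrt{\frac{y_j}k}\ge\frac{\sigma(y_j)}{238}.
$$

With $c_0=\min\{\kappa/6,1/238\}$, there are at least $\kappa n/2\ge c_0M'\ell$ bad pairs. ∎

**Realizing tail probabilities.** Any numbers $0\le S_1\le\dots\le S_\ell\le1$ are the tail probabilities $P(U>1-j/\ell)=S_j$ of a variable $U\in\{0,1/\ell,\dots,1\}$. Choose a non-negative return with $u^+(X)=U$ if $f=w_1$, and a non-positive return with $u^-(X)=1-U$ if $f=w_2$. Up to an additive constant,
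$$
\mathbb C(X)=\frac1\ell\sum_{j=1}^\ell f(S_j). \tag{7}
$$
Mixing such returns mixes the numbers $S_j$ linearly.

### B.2 Proof of Theorem 2

**Lemma 7.** Let $K\ge1$ be an integer. Every zone $Z_k(p,h)\subset[0,1]$ of radius $r$ contains a zone $Z_{Kk}(p',h/K)$ of radius $r/K$ with $\delta_f(p',h/K)\ge\delta_f(p,h)/K^2$. In particular,
$$\Omega^I_f(Kk,\ell)\ge K^{-2}\Omega_f^I(k,\ell).$$

*Proof.* We have
$$\delta_f(p,h)=\sum_{|s|<K}(K-|s|)\,\delta_f(p+sh/K,h/K),$$
and the coefficients sum to $K^2$. Choose the centre $p'$ with the largest second difference. Its $Kk$-zone has radius $r/K$, and $|p'-p|\le r(1-1/K)$. ∎

Let $I=[a,b]$ and $\beta=b-a$. Put $\ell=\lceil C_0k/M\rceil$, and fix an integer $K>16/(\beta c_0)^2$. Take $\ell$ disjoint $Kk$-zones in $I$, ordered from left to right, with $\delta_f(p_j,h_j)\ge\epsilon>0$. By Lemma 7, it suffices to prove that $\mathcal L(k,M)\ge c_0\epsilon/2$.

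*Targets.* Let $W_j=(p_j-h_j,p_j+h_j)$, and let $g_j$ be the slope of the chord of $f$ over $W_j$. Let $t_j\in W_j$ maximize $f(q)-g_jq$ there. By concavity, the function
$$D_j(q)=f(t_j)+g_j(q-t_j)-f(q)$$
is non-negative on $I$ and at least $\epsilon$ on $I\setminus W_j$.

Put $t_0=a$, $t_{\ell+1}=b$ and $y_j=(t_{j+1}-t_j)/\beta$. The zones are disjoint, so both gaps adjacent to $t_j$ have length at least $Kkh_j^2-h_j$. Hence, for $y\in\{y_{j-1},y_j\}$,
$$
h_j\le\frac1{Kk}+\sqrt{\frac y{Kk}}\le\frac{\sigma(y)}{\sqrt K}. \tag{8}
$$

*Environment.* Apply Lemma 6 to $(y_0,\dots,y_\ell)$, and put $S_{ij}=a+\beta\sum_{j'<j}Y_{ij'}$. Realize these numbers as in (7). Give equal weight to the $M'$ people and zero weight to any others.

To remove the linear terms, intersect the simplex of mixtures with the affine constraint
$$
\sum_{i\le M'}\sum_{j=1}^\ell g_j(S_{ij}-t_j)=0 .
$$
The resulting polytope contains the uniform mixture, and each of its vertices uses at most two actions. Take these vertices as the actions of a new one-step MDP, in which the environment performs the draw between the two original actions.

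A $k$-sparse mixture in the new MDP is a $2k$-sparse mixture of the original actions. Some mixture in the new MDP attains $S_{ij}=t_j$ for all $i,j$. Every mixture falls short of its value by exactly
$$
\frac1{M'\ell}\sum_{i,j}D_j(S_{ij}). \tag{9}
$$

*Loss.* Set $W_0=\{a\}$, $W_{\ell+1}=\{b\}$ and $h_0=h_{\ell+1}=0$. Suppose that $S_{ij}\in W_j$ and $S_{i,j+1}\in W_{j+1}$. These sets are disjoint, so $Y_{ij}>0$. Moreover, by (8),
$$
\beta|Y_{ij}-y_j|\le2h_j+2h_{j+1}\le4\sigma(y_j)/\sqrt K<\beta c_0\sigma(y_j).
$$
Thus $(i,j)$ is not bad.

Every bad pair therefore puts one of its two adjacent tail probabilities outside the corresponding set $W_j$. Each tail probability is counted at most twice. Under a $k$-sparse mixture, at least $c_0M'\ell/2$ terms of the sum in (9) are then at least $\epsilon$, as required. ∎

### B.3 Proof of Theorem 3

The upper bound is Theorem 1. Each $f\in\{w_1,w_2\}$ has one of the shapes in (A2). If $f$ is convex, then $\Omega_f=0$. If $f$ is concave, Theorem 2 applies with $I=[0,1]$.

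Let $f$ be inverse-S, and put $I=[0,p_0]$ and $\ell=\lceil C_0k/M\rceil$. A zone with $\delta_f>0$ either lies in $I$ or contains $p_0$. Hence
$$\Omega_f(k,\ell+1)\le\Omega_f^I(k,\ell).$$
If $\ell\ge2$, then $\lceil2C_0k/M\rceil\ge\ell+1$, and Theorem 2 finishes the proof.

For $\ell=1$, it remains to show that $\Omega_f(k,1)\le C\,\Omega_f^I(k,1)$. Choose $K$ such that $f$ is $C^2$ on $[p_0-1/K,p_0+1/K]$. By Lemma 7, at the cost of a factor $K^2$ we may consider only $k$-zones of length at most $1/K$. If such a zone contains $p_0$, then $\delta_f\le Ch^2\le C/k$. On the other hand, $f''$ is bounded above by a negative constant on some subinterval of $I$. Taking $h=c/\sqrt k$ there gives $\Omega_f^I(k,1)\ge c'/k$. ∎

## C Proofs for specific weights

The values of $\ell$ in Theorems 1 and 2 are both of order $k/m$, and the value in Theorem 2 is at least $k/m$. Below, $c$ and $C$ denote positive constants that do not depend on $k$ or $M$.

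### C.1 Proof of Proposition 1

**Smooth weights.** Among $\ell$ disjoint zones, one has radius at most $1/\ell$, and so $h^2\le1/(k\ell)$. This gives $\Omega\le C/(k\ell)$.

Conversely, divide an interval on which $f''\le-c$ into $\ell$ equal zones of radius $r$. Then $h=\min\{r,\sqrt{r/k}\}\ge c/\sqrt{k\ell}$, because $\ell\le Ck$. Each zone has $\delta_f\ge c/(k\ell)$. Theorems 1 and 2 prove part (c).

**Two model functions.** Put $t=1/m$, so that $t\ge1/k$ and $\ell\asymp kt$. Let $\psi$ be either $p^\eta$, with $\Lambda=1$, or Prelec's function, with $\Lambda=(\ln(e/t))^{1-\eta}$. For Prelec's function, writing $L=\ln(1/p)$,
$$
p\psi'=\eta L^{\eta-1}\psi,\qquad
-p^2\psi''=\eta L^{\eta-1}\psi\Big(1-\eta L^{\eta-1}-\frac{1-\eta}L\Big). \tag{10}
$$
The last factor is at most one, is non-positive for $L\le1$, and is bounded below by a positive constant for $L\ge2$.

For both functions, $p\psi'(p)$ is non-decreasing, and
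$$
-p^2\psi''(p)\le C\psi(p),\qquad
\psi(p)\le e(p/q)^\eta\psi(q)\ \ (q\le p),\qquad
\int_0^t\sqrt{\psi(q)}\,\frac{dq}q\le C\Lambda\sqrt{\psi(t)}. \tag{11}
$$
These facts are immediate for $p^\eta$. For Prelec's function, the monotonicity and the first inequality follow from (10). The second uses the subadditivity of $x^\eta$ and the bound $x^\eta\le1+\eta x$. The third is the estimate $\int_L^\infty e^{-x^\eta/2}dx\le C(1+L)^{1-\eta}e^{-L^\eta/2}$.

**Lemma 8.** For both functions, $\Omega_\psi(k,\ell)\le C\psi(t)\min\{1/\ell,\Lambda/\ell^2\}$.

*Proof.* Take $\ell$ disjoint zones with $\delta_\psi\ge\epsilon>0$.

Suppose first that at least half have centre $p>4t$. For these zones, $kh^2\le r\le p$ gives $h\le p/2$. By (11),
$$\epsilon\le Ch^2\psi(t)t^{-\eta}p^{\eta-2}.$$
Since $r\ge kh^2$, it follows that
$$\int_p^{p+r}q^{\eta-2}dq\ge c\,k\epsilon t^\eta/\psi(t).$$
These integrals sum to at most $Ct^{\eta-1}$. Hence $\epsilon\le C\psi(t)/(\ell kt)\le C\psi(t)/\ell^2$.

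Otherwise, at least half of the zones have centre $p_j\le4t$. Put $\Delta_j=\psi(p_j)-\psi(p_j-h_j)$. The monotonicity of $p\psi'(p)$ gives
$$
\epsilon\le\frac12\int_0^{h_j}\big(\psi'(p_j-s)-\psi'(p_j+s)\big)\,ds\le\frac{h_j}{p_j}\Delta_j .
$$
Summing over these zones gives $\epsilon\ell/2\le C\psi(t)$. By the Cauchy–Schwarz inequality and disjointness, we also have
$$
\begin{aligned}
\epsilon(\ell/2)^2
&\le\Big(\sum_j\frac{h_j}{p_j}\sqrt{\psi(p_j)}\Big)\Big(\sum_j\frac{\Delta_j}{\sqrt{\psi(p_j)}}\Big)\\
&\le\Big(2\int_0^{\min\{1,8t\}}\sqrt{\psi(q)}\,\frac{dq}q\Big)\cdot2\sqrt{\psi(\min\{1,4t\})}
\le C\Lambda\psi(t).\qquad∎
\end{aligned}
$$

**Upper bounds in (a) and (b).** Near $0$, the Tversky–Kahneman weight has the form $p^\eta F(p^\eta,p)$, with $F$ smooth and $F(0,0)>0$. Its dual $1-w(1-p)$ has the form $F(p^\eta,p)$, with $F$ smooth and $\partial_1F(0,0)=1/\eta$. Both therefore satisfy $-f''(p)\asymp p^{\eta-2}$ near $0$. By duality, both are convex near $1$. Hence $-f''(p)\le Cp^{\eta-2}$ on $(0,1)$. By (10), the dual of Prelec's weight satisfies this last inequality too.

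For each of these functions, $f-C'p^\eta$ is convex for some $C'$. Thus
$$\Omega_f\le C'\Omega_{p^\eta}\le Ct^\eta/\ell^2 .$$
For Prelec's function, (11) gives $t^\eta\le e\psi(t)$, so the bound for its dual is absorbed by the bound in Lemma 8. Theorem 1 now gives both upper bounds.

**Lower bounds in (a) and (b).** In case (a), let $f$ be the one of $w_1,w_2$ with the smaller exponent, and choose $b$ such that $-f''(p)\asymp p^{\eta-2}$ on $(0,b]$. In case (b), let $f=w_1$ and $b=e^{-2}$. In both cases, $f$ is concave on $[0,b]$. Put
$$q_j=(bt/\Lambda)\,e^{-j\Lambda/\ell},\qquad j=0,\dots,\ell .$$
Consecutive points differ by at most $bt/\ell\le1/k$, so the intervals $(q_j,q_{j-1})$ are disjoint $k$-zones with $r=h$.

On $[q_\ell,q_0]$, we have $-p^2f''(p)\ge c\psi(t)/\Lambda$. In case (a), this holds because $p\asymp t$. In case (b), put $L_0=\ln(e/t)$. Then $L\ge2$ and $L_0\le L\le L_0+2\Lambda\le3L_0$. Hence $\psi(p)\ge e^{-3}\psi(t)$, and (10) gives the claim.

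It follows that $f-c(\psi(t)/\Lambda)\ln p$ is concave on $[q_\ell,q_0]$. Each of the $\ell$ zones therefore has
$$
\delta_f\ge\frac{c\psi(t)}\Lambda\ln\cosh\frac{\Lambda}{2\ell}\ge c'\psi(t)\min\Big\{\frac1\ell,\frac\Lambda{\ell^2}\Big\}.
$$
Theorem 2 completes the proof. ∎

### C.2 Proof of Proposition 2

**Upper bounds.** Monotonicity gives $\delta_f(p,h)\le\frac12(f(p)-f(p-h))$. Summing over disjoint zones shows that $\Omega\le1/(2\ell)$. One of the zones has $h\le(k\ell)^{-1/2}$, so Hölder continuity also gives $\Omega\le H(k\ell)^{-\alpha/2}$. Apply Theorem 1.

**Lower bounds.** Let $\ell=\lceil C_0k/M\rceil$, and apply Lemma 6 with every $y_j$ equal to $y=1/(\ell+1)$. Put
$$
\theta=\frac y2,\qquad \rho=\frac{\min\{y,c_0\sigma(y)\}}{64},\qquad S_{ij}=\frac1{32}\sum_{j'<j}(15y+Y_{ij'}).
$$
Then $\theta\asymp m/k$ and $\rho\asymp\sqrt m/k$. Under the uniform mixture, $S_{ij}=j\theta$. Under every mixture, $S_{i0}=0$ and $S_{i,\ell+1}=1/2$ lie in $\theta\mathbb Z$.

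For a bad pair,
$$2\rho\le|S_{i,j+1}-S_{ij}-\theta|\le7y/32<\theta/2 .$$
So one of $S_{ij},S_{i,j+1}$ is at distance at least $\rho$ from $\theta\mathbb Z$. Under any $k$-sparse mixture, at least $c_0M'\ell/2$ of the numbers $S_{ij}$ with $1\le j\le\ell$ have this property.

For $0<\epsilon\le\theta/2$, let $D$ be the $\theta$-periodic function with
$$D(q)=\min\{q,\ \epsilon,\ \epsilon(\theta-q)/\rho\}\qquad\text{on }[0,\theta].$$
The weights $w^\pm(q)=q-D(q)$ satisfy (A1). If $q$ is at distance at least $\rho$ from $\theta\mathbb Z$, then one of $\pm q$ lies in $[\theta/2,\theta-\rho]$ modulo $\theta$. In that case, $D(q)+D(-q)\ge\epsilon$.

Give the $M'$ people equal weight, and give person $i$ a non-negative return with the $2\ell$ tail probabilities
$$S_{i1}\le\dots\le S_{i\ell}\le1-S_{i\ell}\le\dots\le1-S_{i1}.$$
By (7),
$$
J=\frac12-\frac1{2M'\ell}\sum_{i,j}\big(D(S_{ij})+D(-S_{ij})\big).
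$$
The uniform mixture has value $1/2$, and every $k$-sparse mixture loses at least $c_0\epsilon/4$.

Taking $\epsilon=\theta/2$ proves the claim for continuous weights. Taking $\epsilon=\min\{\theta/2,\rho^\alpha\}$ gives
$$|D(q)-D(q')|\le\min\big\{\epsilon,\ \max\{1,\epsilon/\rho\}|q-q'|\big\}\le|q-q'|^\alpha$$
on $[0,1]$. The weights are then Hölder continuous with constant $2$, which proves the other claim. ∎
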